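\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathbb B}
\newcommand{\cG}{\mathcal G}
\newcommand{\cT}{\mathcal T}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cV}{\mathcal V}
\newcommand{\ind}{\mathbf 1}

\title{Well-Posed Nonparametric Instrumental Regression\\ from Three Instrument Values via Spectral Gaps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to learn the causal effect of a continuous $d$-dimensional treatment from an instrument with finitely many values. Such instruments can identify a continuous structural function in triangular models, but identification does not tell us whether learning can be as easy as regression without confounding. We show that the answer is decided by a spectral gap of the maps that transport one instrument group to another. If the gap is positive, then for every bounded class of regression functions the two minimax risks agree, up to constants and the first-stage error. A corresponding bound holds for nonseparable outcomes. If the gap is zero, the agreement fails even for a class of smooth functions. The gap is zero for every binary instrument and for any number of location shifts. In contrast, for every $d\ge2$, three values give a positive gap for almost every location--scatter first stage whose scatter matrices have similar shapes, and for small nonlinear perturbations of it. Three is therefore the smallest number of values that can make the problem well-posed.
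\end{abstract}

\section{Introduction}
Regression estimates a causal effect only if no hidden variable influences both the treatment and the outcome. When this fails, a standard remedy is an instrument, that is, a source of variation that moves the treatment and has no other link to the outcome. Nonparametric instrumental regression has been developed in econometrics and machine learning~\cite{NP03,HLLT17}. In its usual form it is an ill-posed inverse problem, with minimax rates slower than those of regression~\cite{HH05,CR11}. A model for the treatment, called the first stage, allows a control-variable approach instead~\cite{NPV99,IN09}. Both theories rely on continuously distributed instruments.

Many available instruments take only a few values, such as the arms of a randomized encouragement. Torgovitsky~\cite{T15} and D'Haultf\oe uille and F\'evrier~\cite{DF15} proved that a discrete instrument can still identify the whole structural function when the first stage is monotone. Gunsilius~\cite{G23} studied a multivariate version based on optimal transport. These arguments follow arbitrarily long chains of comparisons between instrument groups and then use continuity. They give no bound on how errors accumulate along the chains.

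Estimation theory for discrete instruments has taken other routes. Some methods restrict the functional form of the outcome equation~\cite{T17,NS21}. Others drop the first stage and regularize an ill-posed nonlinear equation, with rates that depend on source conditions~\cite{DFHJM14,CFF19}. Recent generative methods come with identifiability results for discrete instruments~\cite{HSMS25}. These works leave a basic question open: \emph{can finitely many instrument values make nonparametric causal learning as easy as regression, whatever the function class, and if so, how many are needed?}

\paragraph{Our contributions}
(\textbf{Regression rates for every class}) We attach a spectral gap to the first stage. When it is positive, the instrumental minimax risk of every bounded class in the additive model matches its unconfounded minimax risk, up to constants and the first-stage error. The functions need not be continuous, and the confounding is never estimated. For nonseparable outcomes we prove the same bound in terms of local entropy. When the gap is zero, the comparison fails.

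(\textbf{Three values suffice}) For every $d\ge2$, we prove that the gap is positive for almost every three-valued location--scatter first stage with scatter matrices of similar shape. It stays positive under small $C^1$ perturbations. The number of values does not grow with $d$.

(\textbf{Two values never suffice}) The gap is zero whenever the maps between instrument groups generate an amenable group. This covers all binary instruments, and location shifts with any number of values.

Proofs not given in the main text are in Appendix~\ref{app}.

\paragraph{Notations}
We write $[M]=\{1,\dots,M\}$. We use $|\cdot|$ for Euclidean norm, Lebesgue measure and cardinality, and matrices carry the operator norm. The open unit ball of $\R^d$ is $\B$ and the unit sphere is $\mathbb S$. A set is $\delta$-separated if its distinct elements are at distance at least $\delta$. The positive constants $c,C$ may change between lines, and $a\asymp b$ means $cb\le a\le Cb$.

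\section{Problem Setup and Preliminaries}
\subsection{Instrumental Regression Problems}
The instrument takes values $z\in[M]$, which we call arms. We learn the causal effect on a nonempty bounded open set $\Omega\subset\R^d$, called the \emph{window}. Independently in each arm $z$, we observe $n\ge2$ i.i.d.\ copies of $(X,Y)$, where
\begin{equation}\label{eq:model}
X=T_z(V),\qquad Y=g(X,U)\quad\text{whenever }X\in\Omega .
\end{equation}
The hidden pair $(U,V)$ has the same law in all arms, and dependence between $U$ and $V$ is the confounding. The \emph{first stage} $T=(T_z)_{z\in[M]}$ consists of $C^1$ diffeomorphisms of $\R^d$. Nothing is assumed about $Y$ when $X\notin\Omega$.

\paragraph{Outcome models}
Fix $L\ge2$. The structural function $g$ belongs to a nonempty class $\cG$ of measurable functions, all of one of the following two types.
\begin{itemize}
\item \emph{Additive:} $g(x,u)=f(x)+u$, where $|f|\le1$ and $\int_\Omega f=0$.
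\item \emph{Nonseparable:} $U\in[0,1]$, each $g(x,\cdot)$ is an increasing bijection of $[0,1]$ with difference quotients in $[1/L,L]$, and $|\Omega|^{-1}\int_\Omega g(x,u)\,dx=u$ for all $u$.
\end{itemize}
In both cases the integral condition is a normalization: it labels each individual by their average potential outcome over $\Omega$. No regularity in $x$ is imposed.

\paragraph{Accuracy}
We use the norm $\|h\|^2=|\Omega|^{-1}\int_\Omega\int_0^1h(x,u)^2\,du\,dx$. For functions of $x$ alone, such as differences of additive structural functions, this is the normalized $L^2(\Omega)$ norm.

\paragraph{Optimality}
Let $\bar\cE_n(\cG)=\inf_{\hat g}\sup\E\|\hat g-g\|^2$ be the minimax risk in \eqref{eq:model}. The supremum is over $g\in\cG$ and all data laws allowed by Assumption~\ref{asm} below. Our benchmark is the \emph{unconfounded experiment}, in which $X$ is uniform on $\Omega$, $U$ is independent of $X$, and $Y=g(X,U)$. There, $U$ is standard normal in the additive model and uniform in the nonseparable model. We write $\cE_k(\cG)$ for its minimax risk from $k$ observations. In the additive model, $\cE_k(\cG)$ is the minimax risk of ordinary Gaussian regression.

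\subsection{Transfer Maps and the Spectral Gap}
An individual with treatment $x$ in arm $z$ would have treatment $S_{zz'}(x)$ in arm $z'$, where $S_{zz'}=T_{z'}\circ T_z^{-1}$. We call these the \emph{transfer maps} and write $\Gamma(T)$ for the group they generate. The link between this group and identification is due to \cite{DF15}.

\begin{definition}
For $h\in L^2(\Omega)$, let
\[
\cD_T(h)=\frac1{|\Omega|}\sum_{z\ne z'}\int_{\Omega\cap S_{zz'}^{-1}(\Omega)}\bigl(h(S_{zz'}x)-h(x)\bigr)^2dx .
\]
The \emph{spectral gap} of $T$ is $\gamma_\Omega(T)=\inf\{\cD_T(h):\int_\Omega h=0,\ \|h\|=1\}$. We call $T$ \emph{well-posed} on $\Omega$ if $\gamma_\Omega(T)>0$.
\end{definition}

A positive gap says that every nonconstant error is visible, at a fixed fraction of its size, in direct comparisons between arms. We give first stages the metrizable topology of locally uniform convergence of the maps, their inverses, and the first derivatives of both.

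\subsection{Location--Scatter First Stages}
Our main example is
\begin{equation}\label{eq:ls}
T_z(v)=a_z+B_zv,\qquad B_z\text{ symmetric positive definite}.
\end{equation}
Here $T_z$ is the gradient of a convex function, so it is the quadratic-cost optimal transport map from the law of $V$ to the treatment law in arm $z$. This is a multivariate form of first-stage monotonicity. If $V$ is standardized, then $a_z$ and $B_z^2$ are the mean and covariance of $X$ in arm $z$. For $M=3$, define the open parameter set
\[
\Theta=\Bigl\{(a_z,B_z)_{z\in[3]}:\ \inf_{t>0}\|tB_zB_1^{-1}-I\|<\tfrac14\ \text{ for }z=2,3\Bigr\}.
\]
Locations and overall scales are unrestricted. When $B_1=I$, the condition says that $B_2$ and $B_3$ have condition numbers below $5/3$.

\section{Main Results}
\paragraph{Assumptions}
The first stage lies in a nonempty family $\cT$, and the law of $V$ lies in a nonempty family $\mathcal Q$. Write $J_z=|\det D(T_z^{-1})|$.

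\begin{assumption}\label{asm}
There is a ball $\cV\subset\R^d$ such that:
\begin{enumerate}
\item every $T\in\cT$ satisfies $T_z^{-1}(\Omega)\subset\cV$, and $1/L\le J_z\le L$ on $\Omega$;
\item every law in $\mathcal Q$ has a density $p$ that, on $\cV$, is $L$-Lipschitz with values in $[1/L,L]$;
\item in the additive model, $\lambda(v)=\E[U\mid V=v]$ is $L$-Lipschitz on $\cV$, and $\E[e^{|U|/L}\mid V=v]\le2$ on $\cV$. In the nonseparable model, $(V,U)$ has a density on $\cV\times[0,1]$ that is $L$-Lipschitz in $v$ with values in $[1/L,L]$.
\end{enumerate}
\end{assumption}

Every conditional law of $U$ satisfying the third condition is allowed. We measure first-stage error by
\[
\rho(\hat T,T)=\max_z\sup_\Omega\bigl(|\hat T_z^{-1}-T_z^{-1}|+|\hat J_z-J_z|\bigr).
\]
Let $\eta_n^2=\inf_{\hat T}\sup\E\rho(\hat T,T)^2$, where the supremum is over $\cT\times\mathcal Q$ and $\hat T$ is a $\cT$-valued estimator based on $\lfloor n/2\rfloor$ treatments per arm. We measure the size of $\cG$ by a form of the local entropy of Le Cam and Birg\'e~\cite{LC73,B83}.

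\begin{definition}
For $m\ge0$, a number $\delta>0$ is \emph{$m$-admissible} if, for every $r>0$, each $\delta$-separated subset of $\cG$ of diameter at most $r$ has at most $4e^{mr^2}$ elements. Let $\delta_m(\cG)$ be the infimum of the $m$-admissible numbers.
\end{definition}

We call $\cG$ \emph{$\kappa$-regular} if, for all $g,g'\in\cG$, the Kullback--Leibler divergence between their laws for one unconfounded observation is at most $\kappa\|g-g'\|^2$. Every additive class is $\frac12$-regular.

\paragraph{Theorems}
The first theorem compares the two experiments.

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{asm} holds and $\inf_{T\in\cT}\gamma_\Omega(T)\ge\gamma>0$. Let $\Lambda=M\lceil2L^4\rceil$. For every class $\cG$ and every $n\ge2$,
\[
\cE_{\Lambda n}(\cG)-4Me^{-n/4}\ \le\ \bar\cE_n(\cG)\ \le\ C\Bigl(\delta_{cn}^2(\cG)+\eta_n^2+\frac1n\Bigr),
\]
where $c,C$ depend only on $M,L,|\Omega|,\gamma$. If $\cG$ is $\kappa$-regular, and in particular for every additive class, then
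\begin{equation}\label{eq:main}
\bar\cE_n(\cG)\le C\Bigl(\cE_{\lfloor cn\rfloor}(\cG)+\eta_n^2+\frac1n\Bigr),
\end{equation}
where the constants may also depend on $\kappa$.
\end{theorem}

The next two theorems determine how many instrument values this requires.

\begin{theorem}\label{thm:three}
Let $d\ge2$ and $M=3$. For Lebesgue-almost every parameter in $\Theta$, the first stage $T$ in \eqref{eq:ls} has the following property. For every bounded $K\subset\R^d$, there are a window $\Omega\supset K$ and a neighborhood $\mathcal U$ of $T$ among all first stages, affine or not, such that $\inf_{T'\in\mathcal U}\gamma_\Omega(T')>0$.
\end{theorem}

\begin{theorem}\label{thm:two}
Let $d\ge1$.
\begin{enumerate}
\item[(a)] If $\Gamma(T)$ is amenable, then $\gamma_\Omega(T)=0$ for every window. This holds whenever $M=2$. It also holds for any $M$ when all $T_z$ are affine with lower triangular linear parts.
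\item[(b)] Suppose that Assumption~\ref{asm} holds with $\cT=\{T\}$ and that $\gamma_\Omega(T)=0$. Then there is an additive class of $C^\infty$ functions with $\cE_n(\cG)=O(1/n)$ and $\limsup_n n\bar\cE_n(\cG)=\infty$.
\end{enumerate}
\end{theorem}

These results have three consequences.
\begin{enumerate}
\item For a known first stage, \eqref{eq:main} holds for all additive classes if and only if the gap is positive. For every $d\ge2$, the smallest $M$ for which this can happen is three.
\item The rate does not involve the complexity of the confounding. Estimating a Lipschitz $\lambda$ would cost $n^{-2/(2+d)}$ in squared error, whereas \eqref{eq:main} can be as small as $1/n$.
\item An instrument that only shifts the treatment is never well-posed, however many values it has. An arbitrarily small generic change in the parameters of three arms makes it well-posed on a suitable window.
\end{enumerate}

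\paragraph{Illustrative Example}
For location--scatter models, estimating the first stage has only a parametric cost.

\begin{corollary}\label{cor}
Take $T,\Omega,\mathcal U$ from Theorem~\ref{thm:three}, and let $\cT\subset\mathcal U$ be a compact neighborhood of $T$ in $\Theta$. Choose $\cV$, and then $L$, sufficiently large. Let $\mathcal Q$ consist of the laws satisfying Assumption~\ref{asm} with $\E V=0$, $\E VV^\top=I$ and $\E|V|^4\le L$. Then Theorem~\ref{thm:main} applies, with $\eta_n^2=O(1/n)$.
\end{corollary}

If the logarithm of the $\delta$-packing number of $\cG$ is $O(\delta^{-\alpha})$, then $\delta_m^2(\cG)=O(m^{-2/(2+\alpha)})$. Consider the following standard classes on a cube containing $\Omega$, restricted to $\Omega$ and centered. Their classical entropy bounds give the usual regression rates from three instrument values.
\begin{center}
\begin{tabular}{lcc}
Class of $f$ & $\alpha$ & Bound on $\bar\cE_n$\\ \hline
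$s$-H\"older functions & $d/s$ & $n^{-2s/(2s+d)}$\\
Sums of univariate $s$-H\"older functions & $1/s$ & $n^{-2s/(2s+1)}$\\
Indicators of subgraphs of $s$-H\"older functions & $2(d-1)/s$ & $n^{-s/(s+d-1)}$
\end{tabular}
\end{center}
The same bounds hold for the nonseparable functions $g(x,u)=u+\sum_{j\le k}f_j(x)\sin(\pi ju)$, where $k$ is fixed, the $f_j$ lie in one of these classes, and $\sum_j\pi j|f_j|\le1/2$.

\section{Optimal Algorithm and Upper Bound}\label{sec:upper}
The algorithm minimizes an empirical loss whose population minimizer does not depend on the law of $U$ given $V$.

\paragraph{Loss functions}
Given an estimated first stage $\hat T$, write $x'=\hat T_{z'}(\hat T_z^{-1}x)$ and set
\[
\ell_g(z,x,y)=\sum_{z'\ne z}\ind\{x,x'\in\Omega\}\,\psi_g(x,x',y).
\]
In the additive model, we use
\[
\psi_g(x,x',y)=\tfrac12\bigl(f(x)-f(x')\bigr)^2-2y\bigl(f(x)-f(x')\bigr).
\]
This is a pairwise version of the residualized squared loss of \cite{R88,NW21}. In the nonseparable model, let $\vartheta^g_{x,x'}=g(x',\cdot)\circ g(x,\cdot)^{-1}$. It sends an outcome at $x$ to the counterfactual outcome at $x'$. We use its convex potential,
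\[
\psi_g(x,x',y)=\int_0^y\vartheta^g_{x,x'}(t)\,dt .
\]
The potentials for $(x,x')$ and $(x',x)$ are convex conjugates, so each pair of arms contributes a dual optimal transport objective. The equivalence between excess dual objective and squared map error comes from H\"utter and Rigollet~\cite{HR21}. Fukuchi~\cite{F25} proved a version for several groups on the line and used it for $M$-estimation without observing their common barycenter. We apply this technique conditionally on $V$.

\begin{algorithm}\label{alg}
The input is the sample and a radius $\delta>0$.
\begin{enumerate}
\item Compute $\hat T\in\cT$ from the first $\lfloor n/2\rfloor$ treatments in each arm.
\item Fix a maximal $\delta$-separated subset $\mathcal N$ of $\cG$.
\item Return the $\hat g\in\mathcal N$ with the smallest total loss $\ell_g$ on the remaining observations.
\end{enumerate}
\end{algorithm}

\paragraph{From the gap to a risk bound}
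Let $g^*$ be the true structural function and $r_g=\|g-g^*\|$. Let $\Xi_g=\sum_z(\ell_g-\ell_{g^*})(z,X_z,Y_z)$, where $(X_z,Y_z)$ is one observation from arm $z$.

\begin{proposition}\label{prop:loss}
Under the conditions of Theorem~\ref{thm:main}, fix $\hat T\in\cT$ and let $\rho=\rho(\hat T,T)$. There are $c_1,C_1>0$, depending only on $M,L,|\Omega|,\gamma$, such that for all $g\in\cG$ and all integers $k\ge2$,
\begin{equation}\label{eq:loss}
c_1r_g^2-C_1\rho^2\le\E\Xi_g\le C_1(r_g^2+\rho^2),\qquad \E|\Xi_g|^k\le k!\,C_1^kr_g^2 .
\end{equation}
\end{proposition}

\begin{proposition}\label{prop:erm}
Consider any loss whose excess $\Xi_g$ over $g^*\in\cG$ satisfies \eqref{eq:loss}. There are $c,C$, depending only on $c_1,C_1$, with the following property. If $\delta$ is $cn$-admissible, the minimizer $\hat g$ of the total loss of $n$ i.i.d.\ observations over a maximal $\delta$-separated set satisfies $\E r_{\hat g}^2\le C(\delta^2+\rho^2+1/n)$.
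\end{proposition}

\begin{lemma}\label{lem:fano}
If $\cG$ is $\kappa$-regular, then $\delta^2_{2\kappa k}(\cG)\le8\cE_k(\cG)$ for every integer $k\ge0$.
\end{lemma}

These statements give the upper bounds in Theorem~\ref{thm:main}. Choose $\hat T$ with worst-case risk at most $\eta_n^2+1/n$, and a $cn$-admissible $\delta$ with $\delta^2\le\delta_{cn}^2(\cG)+1/n$. Condition on $\hat T$, and group the remaining data into $\lceil n/2\rceil$ i.i.d.\ tuples with one observation from each arm. For small enough $c$, Propositions~\ref{prop:loss} and~\ref{prop:erm} apply, and averaging over $\hat T$ gives the first bound. Since $\delta_m$ is nonincreasing in $m$, Lemma~\ref{lem:fano} then gives \eqref{eq:main}.

\paragraph{Stability in the observed law}
For nonseparable classes that are not $\kappa$-regular, the entropy bound need not be sharp. In that case one can also convert any estimate of the observed law into an estimate of $g^*$, losing only a constant factor. Let $q_z$ be the density of $X$ in arm $z$, and let $G_z(x,t)=q_z(x)\,\mathbb P_z(Y>t\mid X=x)$.

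\begin{proposition}\label{prop:post}
Consider the nonseparable model under the conditions of Theorem~\ref{thm:main}. Let $\hat T\in\cT$ and $\hat G_z\in L^2(\Omega\times[0,1])$ be arbitrary. If $\hat g$ minimizes $\sum_z\int_\Omega\int_0^1\hat G_z(x,t)\,\partial_t\ell_g(z,x,t)\,dt\,dx$ over $\cG$ to within $\epsilon$, then
\[
\|\hat g-g^*\|^2\le C\Bigl(\max_z\|\hat G_z-G_z\|^2+\rho(\hat T,T)^2+\epsilon\Bigr).
\]
\end{proposition}

\begin{remark}[Limitations]
Algorithm~\ref{alg} searches a net and is not computationally efficient in general. The window and the gap in Theorem~\ref{thm:three} come from a compactness argument. They depend on $T$, and we give no explicit bound on them. The symmetry of $B_z$ is a substantive identifying assumption: by Theorem~\ref{thm:two}(a), replacing it with triangularity removes the gap.
\end{remark}

\section{Spectral Gaps of Affine First Stages}\label{sec:gap}
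Theorem~\ref{thm:three} follows from a criterion for a gap and a proof that the criterion holds almost everywhere in $\Theta$.

\subsection{A Criterion for a Stable Gap}
For an affine first stage $T$, consider two conditions.
\begin{enumerate}
\item[(G1)] The closure of $\Gamma(T)$ in the affine group contains all translations.
\item[(G2)] No probability measure on $\mathbb S$ is invariant under all the maps $\xi\mapsto A^\top\xi/|A^\top\xi|$, where $A$ ranges over the linear parts of elements of $\Gamma(T)$.
\end{enumerate}

\begin{proposition}\label{prop:crit}
If an affine first stage satisfies \textup{(G1)} and \textup{(G2)}, then it has the property stated in Theorem~\ref{thm:three}.
\end{proposition}

Condition (G1) forces every invariant function to be constant. A sequence of normalized, almost invariant functions must therefore oscillate faster and faster. The directions of oscillation define a measure on $\mathbb S$, and we show that this measure would contradict (G2).

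To record these directions, we use the following result of Tartar~\cite{T90} and G\'erard~\cite{G91}. Let $\mathcal F$ be the unitary Fourier transform. If real functions $h_k$ converge weakly to zero in $L^2_{\rm loc}(\R^d)$, then along a subsequence there is a nonnegative Radon measure $\mu$ on $\R^d\times\mathbb S$ such that
\begin{equation}\label{eq:H}
\int a(\xi/|\xi|)\,|\mathcal F(\chi h_k)(\xi)|^2\,d\xi\ \longrightarrow\ \int\chi(x)^2a(\xi)\,d\mu(x,\xi)
\end{equation}
for all real $\chi\in C_c(\R^d)$ and $a\in C(\mathbb S)$. We call $\mu$ the H-measure of the sequence. It is determined by \eqref{eq:H}, and it is even in $\xi$ because the $h_k$ are real. The next lemma provides stability under nonlinear perturbations.

\begin{lemma}\label{lem:H}
Let $R_k$ be $C^1$ diffeomorphisms converging to the identity locally uniformly, together with their first derivatives. If real sequences $(u_k)$ and $(u_k\circ R_k)$ both have H-measures, then these measures are equal.
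\end{lemma}

\subsection{Genericity of the Criterion}
\begin{proposition}\label{prop:generic}
For $d\ge2$, conditions \textup{(G1)} and \textup{(G2)} hold for almost every parameter in $\Theta$.
\end{proposition}

The constant $1/4$ in $\Theta$ makes iterated commutators of transfer maps converge to the identity. Generically none of them equals the identity, so the closure of $\Gamma(T)$ has a nonzero Lie algebra. An eigenvalue argument shows that this algebra contains the translations. Condition (G2) reduces to the absence of a common eigenvector. Propositions~\ref{prop:crit} and~\ref{prop:generic} together prove Theorem~\ref{thm:three}.

\section{Lower Bounds}\label{sec:lower}
The lower bound in Theorem~\ref{thm:main} is a simulation argument. When $U$ is independent of $V$, an instrumental sample can be generated from an unconfounded one by rejection sampling.

Theorem~\ref{thm:two} rests on almost invariant functions. If $\Gamma(T)$ is amenable, we construct them by averaging random signs over large, almost invariant subsets of the group. Whenever $\cD_T(h)$ is small, adding $h$ to the structural function can be almost cancelled by a change in $\E[U\mid V]$. The two resulting models are then much harder to distinguish than they would be without confounding.

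\section{Related Work: Spectral Gaps of Group Actions}
The use of Fourier analysis to obtain expansion from affine maps goes back to Margulis~\cite{M73}. The formulation through invariant measures on directions is standard in the theory of relative property~(T); see Burger~\cite{B91}. Our gap is a windowed version of the local spectral gap of Boutonnet, Ioana and Salehi Golsefidy~\cite{BIS17}. Expansion on bounded sets for measure-preserving actions, including affine actions on the plane, is studied by Grabowski, M\'ath\'e and Pikhurko~\cite{GMP22}. DeWitt and Dolgopyat~\cite{DD25} use microlocal methods to obtain stable spectral gaps for random volume-preserving diffeomorphisms. Our application requires two generic generators that need not preserve volume, and a bound that is uniform under perturbation, because the first stage is estimated.

The commutator argument in Proposition~\ref{prop:generic} is due to Zassenhaus; see \cite{BG03} for its use in producing dense subgroups. The absence of a gap for amenable groups is classical for nonatomic probability-preserving actions~\cite{S81}, and we give a direct proof for our setting. In dimension one, a positive gap is closely related to monotone expanders, which Bourgain and Yehudayoff~\cite{BY13} constructed from M\"obius maps. Our positive result does not cover that dimension, where Theorem~\ref{thm:two}(a) excludes all affine first stages.

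\section{Conclusion}
In the additive triangular model, a discrete instrument gives the regression rate for every bounded class, up to first-stage error, exactly when its transfer maps have a spectral gap. For treatments of dimension at least two, three values can achieve this and two cannot. The same gap makes the nonseparable problem stable. Explicit bounds on the gap, and the behavior of location--scatter first stages outside $\Theta$, remain open.

\appendix
\section{Missing Proofs}\label{app}

\subsection{Proofs for Section~\ref{sec:gap}}

\begin{proof}[Proof of Lemma~\ref{lem:H}]
Fix a real $\chi\in C_c(\R^d)$ and a smooth compactly supported $\theta$ equal to one on the support of $\chi$. Replace $R_k$ by $\mathrm{id}+\theta(R_k-\mathrm{id})$. This does not change $\chi\cdot(u_k\circ R_k)$. The new maps converge to the identity in $C^1$ uniformly on $\R^d$, so they are diffeomorphisms for large $k$. The sequence $(u_k)$ is bounded in $L^2_{\rm loc}$. By a change of variables, the two H-measures give the same integral to $\chi^2$.

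Fix a symmetric positive definite matrix $Q$ and a vector $b$. Equip $L^2(\R^d;\R^d)$ with the norm $(\int\langle QF,F\rangle)^{1/2}$. Let $\mathcal H$ be the closure of $\{\nabla\varphi:\varphi\in C_c^1\}$. By the Helmholtz decomposition, $\mathcal H$ consists of the fields whose Fourier transform is parallel to $\xi$. Projecting at each frequency gives, for real $u\in L^2_{\rm loc}$,
\begin{equation}\label{eq:dist}
\operatorname{dist}(\chi ub,\mathcal H)^2=\int\Bigl(\langle Qb,b\rangle-\frac{\langle Qb,\xi\rangle^2}{\langle Q\xi,\xi\rangle}\Bigr)|\mathcal F(\chi u)(\xi)|^2d\xi .
\end{equation}
The pullback $F\mapsto DR_k^\top(F\circ R_k)$ maps $\mathcal H$ onto itself by the chain rule. It changes norms by a factor $1+o(1)$, uniformly in $F$. The pullback of $\chi u_kb$ differs from $\chi\,(u_k\circ R_k)\,b$ by $o(1)$ in $L^2$, since $\chi$ is uniformly continuous. Hence \eqref{eq:dist} has the same limit for $u=u_k$ and for $u=u_k\circ R_k$.

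The two measures therefore agree on $\chi^2\langle Qb,\xi\rangle^2/\langle Q\xi,\xi\rangle$. Letting $Qb$ run through an orthonormal basis and summing, they agree on $\chi^2/\langle Q\xi,\xi\rangle$. Take $Q=I-tee^\top$ with $|e|=1$ and expand in powers of $t$. The measures then agree on $\chi^2\langle e,\xi\rangle^{2j}$ for all $e$ and $j\ge0$. By polarization, these powers span the even polynomials, which are dense in the even continuous functions on $\mathbb S$. Both measures are even, so they are equal.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:crit}]
A \emph{word} $w$ is a finite sequence of pairs $(z,z')$. For a first stage $T'$, let $w_{T'}$ be the corresponding composition of its transfer maps.

\emph{Step 1: finitely many words control the variance on $\B$.}
We claim that there are a finite set of words $\mathcal W$, a constant $C$, and a neighborhood of $T$ such that
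\begin{equation}\label{eq:words}
\inf_{t\in\R}\|h-t\|_{L^2(\B)}\le C\max_{w\in\mathcal W}\|h\circ w_{T'}-h\|_{L^2(\B)}
\end{equation}
for all $T'$ in that neighborhood and all real $h\in L^2_{\rm loc}(\R^d)$.

Suppose not. Since there are countably many words, there are $T^k\to T$ and $h_k$ with $\int_\B h_k=0$ and $\|h_k\|_{L^2(\B)}=1$ such that
\[
\|h_k\circ w_k-h_k\|_{L^2(\B)}\to0\quad\text{for every word }w,
\]
where $w_k=w_{T^k}$. By (G1), each compact set is covered by finitely many sets $w_T(\frac12\B)$. For large $k$, it is then covered by the corresponding sets $w_k(\B)$. For fixed words $w,w'$, changing variables gives
\begin{align*}
\|h_k\|_{L^2(w_k\B)}&\le C_w\|h_k\circ w_k\|_{L^2(\B)}=O(1),\\
\|h_k\circ w'_k-h_k\|_{L^2(w_k\B)}&\le C_w\|h_k\circ w'_k\circ w_k-h_k\circ w_k\|_{L^2(\B)}\to0 .
\end{align*}
Thus $(h_k)$ is bounded in $L^2_{\rm loc}$, and
\begin{equation}\label{eq:almost}
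h_k\circ w_k-h_k\to0\ \text{ in }L^2_{\rm loc}\quad\text{for every word }w .
\end{equation}

Pass to a subsequence with weak limit $h$. For $\varphi\in C_c$, the functions $(\varphi\circ w_k^{-1})|\det D(w_k^{-1})|$ converge uniformly and have supports in a common compact set. Hence $h_k\circ w_k$ converges weakly to $h\circ w_T$, and $h$ is $\Gamma(T)$-invariant. As a distribution, it is also invariant under the closure of $\Gamma(T)$. By (G1) it is constant, and $\int_\B h=0$ gives $h=0$.

Along a further subsequence, $(h_k)$ has an H-measure $\mu$. Taking $a=1$ and $\chi=1$ on $\B$ in \eqref{eq:H} shows that $\mu\ne0$. For an invertible affine map $S(x)=Ax+b$, we have $|\mathcal F(F\circ S)(\xi)|=|\det A|^{-1}|\mathcal FF(A^{-\top}\xi)|$. Applying this to $F=(\chi\circ S^{-1})h_k$ shows that $(h_k\circ S)$ has the H-measure $S^*\mu$ defined by
\[
\int\phi\,d(S^*\mu)=|\det A|^{-1}\int\phi\Bigl(S^{-1}x,\frac{A^\top\xi}{|A^\top\xi|}\Bigr)d\mu(x,\xi),\qquad\phi\in C_c(\R^d\times\mathbb S).
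\]
Now let $S=w_T$. By \eqref{eq:almost}, the sequence $(h_k\circ w_k)$ has H-measure $\mu$. Lemma~\ref{lem:H}, with $u_k=h_k\circ S$ and $R_k=S^{-1}\circ w_k$, gives $S^*\mu=\mu$.

The last displayed integral is continuous in $S$, so (G1) makes $\mu$ invariant under translations. Uniqueness of Haar measure gives $\mu=dx\otimes\nu$ for a finite nonzero measure $\nu$ on $\mathbb S$. For such a product, the determinant cancels when we change variables in $x$. The identity $S^*\mu=\mu$ then says that $\nu$ is invariant under $\xi\mapsto A^\top\xi/|A^\top\xi|$. This contradicts (G2) and proves \eqref{eq:words}.

\emph{Step 2: construction of the window.}
Count the identity $S_{zz}$ as a transfer map. Let $O_j$ be the set of points that some composition of $j$ transfer maps of $T$ sends into $\B$, so that $O_0=\B$. These sets are open and increasing, and they cover $\R^d$ by (G1). Choose a compact set containing $K$, $\overline\B$, and all successive images of $\overline\B$ along the words in $\mathcal W$. It lies in some $O_N$, and we call it $K_N$.

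We proceed downward from $j=N$. Given a compact $K_j\subset O_j$, choose a bounded open $\Omega_j\supset K_j$ with $\overline{\Omega_j}\subset O_j$. If $j\ge1$, cover $\overline{\Omega_j}$ by finitely many closed balls, each sent into $O_{j-1}$ by one transfer map. Let $K_{j-1}$ be the union of these images. Finally, put $\Omega=\bigcup_{j=0}^N\Omega_j$.

By compactness, the following hold for all $T'$ in a small neighborhood $\mathcal U$ of $T$, with uniform constants:
\begin{itemize}
\item inequality \eqref{eq:words} holds;
\item the successive images of $\B$ along the words in $\mathcal W$ stay in $\Omega$;
\item for $j\ge1$, each point of $\Omega_j$ is sent into $\Omega_{j-1}$ by a transfer map of $T'$;
\item the Jacobians of the transfer maps are bounded above and away from zero on $\Omega$.
\end{itemize}
Let $h\in L^2(\Omega)$, extended by zero. Telescoping along each word in \eqref{eq:words} and changing variables, we find $t\in\R$ with $\|h-t\|^2_{L^2(\B)}\le C\cD_{T'}(h)$. Splitting $\Omega_j$ according to the transfer map used gives
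\begin{equation}\label{eq:step}
\|h-t\|^2_{L^2(\Omega_j)}\le C\cD_{T'}(h)+C\|h-t\|^2_{L^2(\Omega_{j-1})}.
\end{equation}
Since $\Omega_0\subset\B$, induction yields $\|h-t\|^2_{L^2(\Omega)}\le C\cD_{T'}(h)$. If $\int_\Omega h=0$, then $\|h\|\le\|h-t\|$, which proves a uniform gap.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:generic}]
The group $\Gamma(T)$ is generated by $S_{12}$ and $S_{13}$. Their linear parts are $A_2=B_2B_1^{-1}$ and $A_3=B_3B_1^{-1}$.

\emph{Step 1: four generic properties.}
The set of all parameters in \eqref{eq:ls} is open and connected. A real analytic function on it that is not identically zero vanishes only on a null set. The following therefore hold almost everywhere; the examples used to verify them need not lie in $\Theta$.
\begin{enumerate}
\item[(i)] \emph{$A_2,A_3$ freely generate a free group.} Each of the countably many nontrivial relations is an analytic condition. All of them fail when $B_1=I$ and $B_2,B_3$ are high powers of two symmetric positive definite matrices in $SL_2(\R)$ without a common eigenvector, padded by an identity block. This is the ping-pong lemma on the projective line.
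\item[(ii)] \emph{$A_2,A_3$ have no common invariant subspace other than $0$ and $\R^d$.} It suffices that the $d^2$ matrices $A_2^iA_3A_2^j$, $0\le i,j<d$, span all matrices, which is the nonvanishing of a determinant. This holds when $B_1=I$, $B_2$ is diagonal with distinct entries, and $B_3$ has no zero entry.
\item[(iii)] \emph{No eigenvalue of $A_2$ is a ratio of two, possibly equal, eigenvalues of $A_2$.} This is the nonvanishing of the resultant of the characteristic polynomials of $A_2$ and $A_2\otimes A_2^{-1}$. It holds for $A_2=2I$. In particular, $1$ is not an eigenvalue, so $S_{12}$ has a unique fixed point $x_0$.
\item[(iv)] \emph{$S_{13}x_0\ne x_0$.} Given the other parameters, this excludes one value of $a_3$.
\end{enumerate}
Fix a parameter in $\Theta$ satisfying (i)--(iv).

\emph{Step 2: condition \textup{(G2)}.}
For $z=2,3$, the matrix $A_z^\top=B_1^{-1}B_z$ is diagonalizable with positive eigenvalues. Every forward orbit of its action on $\mathbb S$ thus converges to an eigenvector. Applying dominated convergence to the distance from the closed set of unit eigenvectors shows that every invariant probability measure is concentrated on that set. A measure invariant under both actions would give a common eigenvector of $A_2^\top$ and $A_3^\top$. Its orthogonal complement contradicts (ii), since $d\ge2$.

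\emph{Step 3: $\Gamma(T)$ is not discrete.}
Write $[P,Q]=PQP^{-1}Q^{-1}$. If $\|P-I\|,\|Q-I\|\le1/4$, then
\begin{equation}\label{eq:comm}
\|[P,Q]-I\|\le2\|P-I\|\,\|Q-I\|\,\|P^{-1}\|\,\|Q^{-1}\|\le\tfrac89\|P-I\|.
\end{equation}
Set $\sigma_1=S_{12}$, $\sigma_2=S_{13}$ and $\sigma_{k+1}=[\sigma_k,\sigma_{k-1}]$. Two noncommuting elements of a free group freely generate a free subgroup. By (i) and induction, consecutive $\sigma_k$ do not commute, so none is the identity.

Scalar factors do not affect commutators of matrices. By the definition of $\Theta$ and \eqref{eq:comm}, the linear parts of $\sigma_3$ and $\sigma_4$ are within $2/9$ of $I$. Represent affine maps by $(d+1)\times(d+1)$ matrices. Conjugating by a dilation makes the translation parts of $\sigma_3,\sigma_4$ as small as we wish, and so brings both matrices within $1/4$ of the identity. Now \eqref{eq:comm} gives $\sigma_k\to\mathrm{id}$.

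\emph{Step 4: condition \textup{(G1)}.}
By the closed subgroup theorem, the closure of $\Gamma(T)$ is a Lie group. By Step 3, its Lie algebra $\mathfrak h$ is nonzero. It is a space of affine vector fields $x\mapsto Nx+b$ that is invariant under pushforward by $\Gamma(T)$. The constant fields in $\mathfrak h$ form a subspace invariant under $A_2$ and $A_3$. By (ii), this subspace is $\R^d$ or $0$. In the first case (G1) holds, so it remains to exclude the second.

Place the origin at $x_0$. Then $S_{12}$ acts on fields by $(N,b)\mapsto(A_2NA_2^{-1},A_2b)$. By (iii), the two blocks of this operator have disjoint spectra. The projection $(N,b)\mapsto(0,b)$ is therefore a polynomial in the operator, and it preserves $\mathfrak h$. If $\mathfrak h$ has no nonzero constant field, all its fields must vanish at $x_0$. Their common zero set is then a nonempty proper affine subspace invariant under $\Gamma(T)$. By (ii), it equals $\{x_0\}$, which contradicts (iv).
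\end{proof}

\subsection{Proofs for Section~\ref{sec:upper} and Corollary~\ref{cor}}

\begin{proof}[Proof of Proposition~\ref{prop:loss}]
Let $h=g-g^*$. Let $\hat\E$ denote expectation in the model that has the true $g^*$ and the true law of $(U,V)$, but has first stage $\hat T$. We first show that $\hat\E\Xi_g\asymp r_g^2$.

For a pair $z<z'$, write $x=\hat T_zv$ and $x'=\hat T_{z'}v$, and let $E_{zz'}$ be the set of $v$ for which both lie in $\Omega$. Under $\hat\E$, the density of $X$ in every arm lies in $[L^{-2},L^2]$ on $\Omega$. Thus, for $\phi\in L^2(\Omega)$ with mean $\bar\phi$,
\begin{equation}\label{eq:equiv}
\sum_{z<z'}\int_{E_{zz'}}\bigl(\phi(x)-\phi(x')\bigr)^2p(v)\,dv\ \asymp\ \cD_{\hat T}(\phi)\ \asymp\ \|\phi-\bar\phi\|^2 .
\end{equation}
The last lower bound is the spectral gap. The other bounds follow by changing variables.

\emph{Additive model.}
Write $\Delta f=f(x)-f(x')$. Given $V=v\in E_{zz'}$, the expected contributions of the two arms to the loss add up to
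\[
(\Delta f)^2-2\bigl(f^*(x)+\lambda(v)\bigr)\Delta f+2\bigl(f^*(x')+\lambda(v)\bigr)\Delta f=(\Delta h)^2-(\Delta f^*)^2 .
\]
Hence $\hat\E\Xi_g$ is the left side of \eqref{eq:equiv} with $\phi=h$. Since $\bar h=0$, we get $\hat\E\Xi_g\asymp r_g^2$.

\emph{Nonseparable model.}
Fix $(v,u)$ with $v\in E_{zz'}$. Put $y=g^*(x,u)$, $y'=g^*(x',u)$ and $\vartheta=\vartheta^g_{x,x'}$. The difference quotients of $\vartheta$ lie in $[L^{-2},L^2]$, and $\vartheta^g_{x',x}=\vartheta^{-1}$. The equality case of Young's inequality gives
\[
\int_0^y\vartheta+\int_0^{y'}\vartheta^{-1}-yy'=\int_{\vartheta(y)}^{y'}\bigl(\vartheta^{-1}(t)-y\bigr)dt\ \asymp\ \bigl(y'-\vartheta(y)\bigr)^2 .
\]
This vanishes for $g=g^*$, so it equals the excess loss of the pair. Define $\phi_u(x)=g(x,\cdot)^{-1}(g^*(x,u))$. Then
\begin{equation}\label{eq:phi}
y'-\vartheta(y)=g(x',\phi_u(x'))-g(x',\phi_u(x)),\qquad|\phi_u(x)-u|\asymp|h(x,u)| .
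\end{equation}
The joint density of $(V,U)$ is comparable to $p(v)$ on $\cV\times[0,1]$. By \eqref{eq:equiv} and \eqref{eq:phi},
\[
\hat\E\Xi_g\asymp\int_0^1\|\phi_u-\bar\phi_u\|^2\,du .
\]
The normalizations of $g^*$ and $g$ imply
\[
|u-\bar\phi_u|=\Bigl|\frac1{|\Omega|}\int_\Omega\bigl(g(x,\phi_u(x))-g(x,\bar\phi_u)\bigr)dx\Bigr|\le L\|\phi_u-\bar\phi_u\| .
\]
Therefore $\|\phi_u-\bar\phi_u\|\le\|\phi_u-u\|\le(1+L)\|\phi_u-\bar\phi_u\|$. Using \eqref{eq:phi} again gives $\hat\E\Xi_g\asymp r_g^2$.

\emph{Moments.}
Let $H(x)=(\int_0^1h(x,u)^2du)^{1/2}$. With $x'$ as in the definition of the loss, set
\[
e_z(x)=\sum_{z'\ne z}\ind\{x,x'\in\Omega\}\bigl(H(x)+H(x')\bigr).
\]
Then $e_z\le C$ and $\|e_z\|\le Cr_g$. In the additive model, $(\ell_g-\ell_{g^*})(z,x,y)$ is affine in $y$, with both coefficients bounded by $Ce_z(x)$. In the nonseparable model, \eqref{eq:phi} shows that at $t=g^*(x,u)$,
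\[
|\vartheta^g_{x,x'}(t)-\vartheta^{g^*}_{x,x'}(t)|\le C\bigl(|h(x,u)|+|h(x',u)|\bigr).
\]
Consequently,
\begin{equation}\label{eq:deriv}
\int_0^1\bigl(\partial_t(\ell_g-\ell_{g^*})(z,x,t)\bigr)^2dt\le Ce_z(x)^2 ,
\end{equation}
and $|\ell_g-\ell_{g^*}|\le Ce_z(x)$, since both losses vanish at $y=0$. In either model, the contribution of arm $z$ to $|\Xi_g|$ is at most $C(1+|U|)e_z(X)$. On $\{X\in\Omega\}$, Assumption~\ref{asm} gives $\E[(1+|U|)^k\mid X]\le k!\,C^k$. This proves the moment bound in \eqref{eq:loss}.

\emph{First-stage error.}
The true density of $X$ in arm $z$ is $q_z(x)=p(T_z^{-1}x)J_z(x)$. In the additive model, replacing $T$ by $\hat T$ changes $q_z(x)$ and $q_z(x)(f^*(x)+\lambda(T_z^{-1}x))$ by at most $C\rho$ on $\Omega$. In the nonseparable model, it changes the density of $(X,U)$ by at most $C\rho$ on $\Omega\times[0,1]$, while $Y=g^*(X,U)$ under both laws. Neither statement uses regularity of $g^*$ in $x$. The bounds on the loss difference now give
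\[
|\E\Xi_g-\hat\E\Xi_g|\le C\rho\sum_z\|e_z\|\le C\rho\,r_g .
\]
Combining this with $\hat\E\Xi_g\asymp r_g^2$ and the arithmetic--geometric mean inequality proves \eqref{eq:loss}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:erm}]
We use a standard exponential-moment argument, as in \cite{Z06}. Set $t=\min\{1/(2C_1),c_1/(4C_1^2)\}$, $a=tc_1/4$ and $c=a/8$. Expanding the exponential and using \eqref{eq:loss},
\[
\E e^{-t\Xi_g}\le1-t\E\Xi_g+2t^2C_1^2r_g^2\le\exp\bigl(tC_1\rho^2-2ar_g^2\bigr).
\]
The maximal separated set $\mathcal N$ is finite because $\cG$ is bounded and $\delta$ is admissible. Admissibility also gives $|\{g\in\mathcal N:r_g^2\le s\}|\le4e^{4cns}=4e^{ans/2}$. Hence
\[
\sum_{g\in\mathcal N}e^{-anr_g^2}=\int_0^\infty an\,e^{-ans}\,|\{g\in\mathcal N:r_g^2\le s\}|\,ds\le8 .
\]
Let $\Sigma_g$ be the sum of the $n$ observed copies of $\Xi_g$. Bounding the term at $\hat g$ by the sum over $\mathcal N$ gives
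\[
\E\exp\bigl(anr_{\hat g}^2-t\Sigma_{\hat g}-ntC_1\rho^2\bigr)\le8 .
\]
By Jensen's inequality, $an\,\E r_{\hat g}^2\le t\,\E\Sigma_{\hat g}+ntC_1\rho^2+\ln8$. By maximality, some $g_0\in\mathcal N$ has $r_{g_0}\le\delta$. Thus $\E\Sigma_{\hat g}\le\E\Sigma_{g_0}\le nC_1(\delta^2+\rho^2)$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fano}]
Let $\delta^2>8\cE_k(\cG)$. By Markov's inequality, some estimator satisfies $\mathbb P_g(\|\hat g-g\|\ge\delta/2)\le1/2$ for all $g\in\cG$. Take a $\delta$-separated set of $N\ge2$ elements and diameter at most $r$. Rounding $\hat g$ to the nearest element gives a test with error probability at most $1/2$. Fano's inequality yields
\[
\frac12\ge1-\frac{k\kappa r^2+\ln2}{\ln N}.
\]
Thus $N\le4e^{2\kappa kr^2}$, so $\delta$ is $2\kappa k$-admissible.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:post}]
We have $\ell_g(z,x,y)=\int_0^1\ind\{y>t\}\,\partial_t\ell_g(z,x,t)\,dt$. The objective with $G_z$ in place of $\hat G_z$ is therefore the population loss. Proposition~\ref{prop:loss}, near-optimality of $\hat g$, the Cauchy--Schwarz inequality and \eqref{eq:deriv} give
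\[
c_1r_{\hat g}^2-C_1\rho(\hat T,T)^2\le\epsilon+Cr_{\hat g}\max_z\|\hat G_z-G_z\| .
\]
Solving this quadratic inequality proves the claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Compactness of $\cT$ gives the first condition of Assumption~\ref{asm} for large $\cV$ and $L$. For large $L$, the family $\mathcal Q$ contains the standard Gaussian law. The first two moments of $X$ in arm $z$ are $a_z$ and $a_za_z^\top+B_z^2$. By the fourth-moment bound, their empirical versions have mean squared error $O(1/n)$.

Let $\hat T$ be an element of $\cT$ whose moments are closest to the empirical ones. This at most doubles the error in the moments. The matrix square root is Lipschitz on uniformly positive definite matrices, so the parameters have mean squared error $O(1/n)$. Finally, $\rho$ is bounded by a constant times the parameter distance on the compact set $\cT$.
\end{proof}

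\subsection{Proofs for Section~\ref{sec:lower}}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Fix $T\in\cT$ and a law in $\mathcal Q$. Let $U$ be independent of $V$, with its law from the unconfounded experiment, and set $Y=0$ when $X\notin\Omega$. This satisfies Assumption~\ref{asm}, since $\E e^{|U|/2}<1.6$ for standard normal $U$.

Give each arm $\lceil2L^4\rceil n$ unconfounded observations. In arm $z$, accept each one with probability $q_z(X)/L^2\in[L^{-4},1]$. The accepted observations are i.i.d.\ from the law of arm $z$ conditioned on $X\in\Omega$. By the Chernoff bound, every arm has at least $n$ of them, except with probability at most $Me^{-n/4}$.

The probability of $\{X\notin\Omega\}$ and the law of the data on that event do not depend on $g$. On success, we can therefore simulate an exact instrumental sample and apply any instrumental estimator. On failure, we return a fixed element of $\cG$, whose squared error is at most $4$. Hence $\cE_{\Lambda n}(\cG)\le\bar\cE_n(\cG)+4Me^{-n/4}$.
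\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}(a)]
Fix $\tau>0$. By F\o lner's criterion for amenability, there is a nonempty finite $F\subset\Gamma(T)$ with $|FS\,\triangle\,F|\le\tau|F|$ for every transfer map $S$. Partition $\R^d$ into cubes $Q$ of side $t$, and give them independent uniform signs $\varepsilon_Q$. Define
\[
m_x(Q)=\frac{|\{\sigma\in F:\sigma x\in Q\}|}{|F|},\qquad h(x)=\sum_Q\sqrt{m_x(Q)}\,\varepsilon_Q .
\]
Then $\E h(x)^2=1$. Since $(\sqrt a-\sqrt b)^2\le|a-b|$,
\[
\E\bigl(h(Sx)-h(x)\bigr)^2\le\sum_Q|m_{Sx}(Q)-m_x(Q)|\le\tau .
\]
Thus $\E\cD_T(h)\le M^2\tau$.

The covariance $\E h(x)h(x')$ lies in $[0,1]$. It tends to zero as $t\to0$ unless $x'\in F^{-1}Fx$, and such pairs form a null set. By dominated convergence, the mean $\bar h$ of $h$ over $\Omega$ satisfies $\E\bar h^2\to0$. Taking expectations in $\gamma_\Omega(T)\|h-\bar h\|^2\le\cD_T(h)$ and letting $t\to0$ gives $\gamma_\Omega(T)\le M^2\tau$. Since $\tau$ is arbitrary, the gap is zero.

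If $M=2$, then $\Gamma(T)$ is cyclic. If all $T_z$ are affine with lower triangular linear parts, then $\Gamma(T)$ is solvable. Both kinds of group are amenable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}(b)]
Fix a density $p$ in $\mathcal Q$. The form $\cD_T$ is continuous on $L^2(\Omega)$. Hence there are functions $h_k$, each the sum of a constant and an element of $C_c^\infty(\Omega)$, with $\int_\Omega h_k=0$, $\|h_k\|=1$ and $\cD_T(h_k)\le1/k$.

We claim that there is $\lambda_k\in C_c^\infty(\R^d)$ such that
\begin{equation}\label{eq:cancel}
\sum_z\int\ind\{T_zv\in\Omega\}\bigl(h_k(T_zv)+\lambda_k(v)\bigr)^2p(v)\,dv\le C/k .
\end{equation}
First take $\lambda_k(v)=-h_k(T_{z(v)}v)$, where $z(v)$ is the least arm with $T_zv\in\Omega$, and take $\lambda_k(v)=0$ if there is no such arm. The left side of \eqref{eq:cancel} is then at most $C\cD_T(h_k)$. Smooth approximation in $L^2$ proves the claim.

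Choose $t_k\in(0,1]$ with $t_{k+1}\le t_k/2$, so small that $|t_kh_k|\le1$, $|t_k\lambda_k|\le1/4$, and $t_k\lambda_k$ is $1$-Lipschitz. Let $\cG$ be the additive class with $f\in\{0\}\cup\{t_kh_k:k\ge1\}$.

\emph{Unconfounded risk.}
Consider a $\delta$-separated subset with at least two elements and diameter at most $r$. At most one of its functions $f$ has norm below $\delta/2$. Since successive norms differ by a factor of at least two, the largest norm is at most $2r$. The subset thus has at most $4+\log_2(r/\delta)\le4e^{r^2/\delta^2}$ elements. So $m^{-1/2}$ is $m$-admissible for every $m>0$. In Gaussian regression, the squared loss satisfies \eqref{eq:loss} with $\rho=0$. Proposition~\ref{prop:erm} gives $\cE_n(\cG)=O(1/n)$.

\emph{Instrumental risk.}
Let $\varepsilon$ be standard normal and independent of $V$. Compare the models
\[
(f,U)=(0,\varepsilon)\qquad\text{and}\qquad(f,U)=(t_kh_k,\ t_k\lambda_k(V)+\varepsilon),
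\]
with $Y=0$ when $X\notin\Omega$. Both satisfy Assumption~\ref{asm}, since $1.6\,e^{1/8}<2$. By \eqref{eq:cancel}, the Kullback--Leibler divergence between their samples is at most $Cnt_k^2/k$. At $n_k=\lceil k/t_k^2\rceil$, this is bounded uniformly in $k$. The structural functions are at distance $t_k$, so Le Cam's two-point bound gives $\bar\cE_{n_k}(\cG)\ge ct_k^2$. Therefore $n_k\bar\cE_{n_k}(\cG)\ge ck\to\infty$.
\end{proof}

\end{document}
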